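# Does Clipped SGD Descend Anything?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent (SGD) clips the gradient of each example before averaging. The averaged clipped gradient is generally not the gradient of any function, and the general guarantees for it stop at an error floor. Does the algorithm still decrease some objective, and does it come to rest? We answer these questions for smooth, strongly convex example losses with condition number $\kappa$, and find a sharp threshold at $\kappa=5+4\sqrt2\approx10.66$. Below the threshold, we construct an objective that the clipped update descends, for every dataset, dimension and clipping level. The mean squared clipped gradient then vanishes at the usual $O(T^{-1/2})$ rate, and for almost every dataset the iterates converge. Above the threshold, in every dimension $d\ge3$, we construct a least-squares problem whose minimizer is the only fixed point of the update, yet the iterates almost surely circle it forever, even with vanishing step sizes.

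## 1 Introduction

*Clipped SGD* shortens each example's gradient to a maximum length before averaging over a batch. Clipping bounds the influence of any one example, which makes it the basis of private training [1]. It also changes the direction of the update. For convex generalized linear models, Song et al. [15] showed that the change amounts to replacing the loss with a convex, Huber-like loss. They also showed that this explanation does not extend further: already for softmax regression, the clipped update is not a gradient.

Analyses of general losses therefore treat clipping as an error in the gradient, and guarantee progress only until that error dominates [6, 9]. They leave open what happens afterward. The algorithm might converge to a biased solution, or it might never converge at all.

We determine when each outcome is possible for smooth, strongly convex losses. Clipping can push two nearby trajectories apart whenever $\kappa>1$. However, it cannot enlarge a two-dimensional *area* until $\kappa$ exceeds $5+4\sqrt2$. We show that contraction of areas is enough to build an objective, and we derive finite-time guarantees from it. Once areas can grow, we show that the algorithm can rotate indefinitely. Section 7 compares these results with earlier work.

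## 2 Notation

A *dataset* consists of losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, each $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu<L$. The *condition number* is $\kappa:=L/\mu$, and the *empirical risk* is $f:=\frac1n\sum_if_i$. We assume $d\ge2$, since every continuous field on the line is a gradient.

For a *clipping level* $c>0$, let $\operatorname{clip}(g):=\min\{1,c/|g|\}\,g$. This is the Euclidean projection onto the ball of radius $c$. From a fixed $x_0$, clipped SGD iterates

$$x_{k+1}=x_k-\eta_k\Big(\frac1m\sum_{j=1}^m\operatorname{clip}\big(\nabla f_{i_{k,j}}(x_k)\big)+\sigma\xi_k\Big).$$

The indices $i_{k,j}$ are uniform, the $\xi_k$ are standard Gaussian vectors, and all are independent. The noise level $\sigma$ may be zero. The step sizes are positive and deterministic, and we call them *standard* if $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. We write $\mathcal F_k$ for the history that determines $x_0,\dots,x_k$.

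The *flow* of a Lipschitz field $F$ is the solution map $\varphi_t$ of $\dot x=-F(x)$. A set $\Lambda$ is *invariant* if $\varphi_t(\Lambda)=\Lambda$ for all real $t$.

For a matrix $J$ and a plane with orthonormal basis $u,v$, define the *planar divergence* and *planar curl* by

$$\operatorname{div}J:=\langle u,Ju\rangle+\langle v,Jv\rangle,\qquad \operatorname{curl}J:=\langle u,Jv\rangle-\langle v,Ju\rangle.$$

Both depend only on the plane, apart from the sign of the curl. For $K>0$, we call a Lipschitz field $F$ *$K$-dominated* if, at almost every $x$, its Jacobian satisfies

$$|\operatorname{curl}DF(x)|\le K\operatorname{div}DF(x)\quad\text{on every plane.}$$

## 3 Problem Statement

The expected update direction is the *clipped gradient*

$$G(x):=\frac1n\sum_{i=1}^nw_i(x)\nabla f_i(x),\qquad w_i(x):=\min\Big\{1,\frac{c}{|\nabla f_i(x)|}\Big\}.$$

It is $L$-Lipschitz and has norm at most $c$. The algorithm takes the form

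$$x_{k+1}=x_k-\eta_k\big(G(x_k)+\zeta_k\big),$$

where $\mathbb E[\zeta_k\mid\mathcal F_k]=0$ and $\mathbb E[|\zeta_k|^2\mid\mathcal F_k]\le s^2:=c^2/m+d\sigma^2$.

Let $R:=\max_i|\nabla f_i(x_0)|/\mu$. Strong convexity gives $\langle x-x_0,\nabla f_i(x)\rangle\ge\mu|x-x_0|(|x-x_0|-R)$, so

$$\langle x-x_0,G(x)\rangle>0\quad\text{whenever }|x-x_0|>R.\tag{1}$$

The zeros of $G$ need not minimize $f$. This is the familiar clipping bias. Our questions concern the dynamics:

- Is there an objective that decreases along the flow of $G$ wherever $G\ne0$?
- Does clipped SGD approach the zeros of $G$, and how quickly?

The answers depend on the sign of

$$\nu:=\begin{cases}\mu,&d=2,\\[2pt] \mu-\dfrac{(L-\mu)^2}{8(L+\mu)},&d\ge3.\end{cases}$$

For $d\ge3$, we have $\nu>0$ exactly when $\kappa^2-10\kappa-7<0$, that is, when

$$\kappa<\kappa_*:=5+4\sqrt2.$$

## 4 $G$ Descends an Objective Below the Threshold

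This section addresses the first question. We recall a form of the Poincaré lemma (Theorem 1) and then show that $G$ is dominated when $\nu>0$ (Lemma 1). Theorem 2 constructs an objective for any dominated field.

**Theorem 1 (Poincaré lemma).** *Let $V_t$ be continuously differentiable fields on $\mathbb R^d$. If $V_t\to V$ and $DV_t-DV_t^\top\to0$ locally uniformly as $t\to\infty$, then $V$ is the gradient of a continuously differentiable function.*

*Proof.* By Stokes' theorem, the integral of $V_t$ around any triangle tends to zero. Hence the integral of $V$ around every triangle vanishes, and $x\mapsto\int_0^1\langle V(rx),x\rangle\,dr$ has gradient $V$. ∎

Each map $\nabla f_i$ is bi-Lipschitz. At almost every point, therefore, $|\nabla f_i|\ne c$ and there is a symmetric Hessian $A_i$ with $\mu I\preceq A_i\preceq LI$. An unclipped example contributes $A_i$ to $nDG$. A clipped example with gradient direction $p_i:=\nabla f_i/|\nabla f_i|$ contributes

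$$\underbrace{w_iA_i}_{\text{weight held fixed}}+\underbrace{\nabla f_i\,\nabla w_i^\top}_{\text{change in the weight}}=w_i(I-p_ip_i^\top)A_i.\tag{2}$$

The matrix $J=(I-pp^\top)A$ is asymmetric unless $p$ is an eigenvector of $A$. Moreover, if a unit vector $u$ is not an eigenvector and $p$ bisects the angle between $u$ and $Au$, then

$$\langle u,Ju\rangle=\tfrac12\big(\langle u,Au\rangle-|Au|\big)<0.\tag{3}$$

Thus for every $\kappa>1$, the field $G$ can fail both to be a gradient and to be monotone. Its behavior on planes is more constrained.

**Lemma 1.**

*(a) Let $\mu I\preceq A\preceq LI$, let $|p|=1$, and let $J=(I-pp^\top)A$. On every plane,*

$$(\operatorname{curl}J)^2\le(L-\mu)(\operatorname{div}J-\nu).$$

*(b) If $\lambda\ge0$ and $\nu+2\lambda>0$, then $x\mapsto G(x)+\lambda x$ is $K$-dominated with*

$$K=\frac12\sqrt{\frac{L-\mu}{\nu+2\lambda}}.$$

*Proof.* Given in the appendix. ∎

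**Theorem 2.** *Let $F$ be Lipschitz and $K$-dominated, and set $M:=\sqrt{1+K^2}$. There is a locally Lipschitz function $U$ such that, almost everywhere,*

$$\langle\nabla U,F\rangle=|F|^2\qquad\text{and}\qquad|\nabla U|\le M|F|.\tag{4}$$

*For every $x$ and $t\ge0$,*

$$U(\varphi_t(x))=U(x)-\int_0^t|F(\varphi_r(x))|^2\,dr.\tag{5}$$

*In particular, if $d=2$ or $\kappa<\kappa_*$, these conclusions hold for $F=G$ with $M^2=1+(L-\mu)/(4\nu)$.*

*Proof.* First suppose that $F$ is smooth and that $\operatorname{div}DF\ge2\varepsilon>0$ at every point and on every plane. Write $\Phi_t:=D\varphi_t(x)$, and define the skew-symmetric matrices

$$C_t(x):=\Phi_t^\top\big(DF-DF^\top\big)(\varphi_t(x))\,\Phi_t,\qquad S_t(x):=\int_0^tC_r(x)\,dr.$$

*Bounding $S_t$.* Fix orthonormal $u,v$, and let $a(t)$ be the area of the parallelogram spanned by $\Phi_tu$ and $\Phi_tv$. Since $\dot\Phi_t=-DF\,\Phi_t$, differentiating the Gram determinant gives $\dot a=-a\operatorname{div}DF$. Here $DF$ is evaluated at $\varphi_t(x)$ and the divergence is taken on the plane of the parallelogram. On that same plane,

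$$|\langle u,C_tv\rangle|=a\,|\operatorname{curl}DF|\le Ka\operatorname{div}DF=-K\dot a.$$

The operator norm of a skew-symmetric matrix is attained on an orthonormal pair. Since $a(0)=1$, integration gives $\|S_t\|\le K$.

We also have $a(t)\le e^{-2\varepsilon t}$, so $\|C_t\|\le2\operatorname{Lip}(F)e^{-2\varepsilon t}$. Therefore $S_t$ converges uniformly to a skew-symmetric field $S$ with $\|S\|\le K$.

*Showing that $(I-S)F$ is a gradient.* Let $b_t(x):=\Phi_t^\top F(\varphi_t(x))$. Using the identity $F(\varphi_t(x))=\Phi_tF(x)$, we obtain

$$\partial_tb_t=-\Phi_t^\top(DF^\top+DF)\,F(\varphi_t(x))=-\nabla_x|F(\varphi_t(x))|^2-C_tF(x).$$

Because $b_0=F$, integration yields

$$(I-S_t)F=b_t+\nabla\int_0^t|F\circ\varphi_r|^2\,dr.$$

The last term has a symmetric Jacobian. The Jacobian of $b_t$ is $\Phi_t^\top DF\,\Phi_t$ plus a linear combination of the Hessians of the coordinates of $\varphi_t$. Hence $V_t:=(I-S_t)F$ satisfies $DV_t-DV_t^\top=C_t$, which tends to zero uniformly. Theorem 1 gives a function $U$ with

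$$\nabla U=(I-S)F.$$

Since $SF$ is orthogonal to $F$ and $|SF|\le K|F|$, this proves (4). The chain rule gives (5).

*Removing the extra assumptions.* For general $F$, let $F_\varepsilon$ be the mollification of $F$ at scale $\varepsilon$, plus $\varepsilon x$. Domination is a family of linear inequalities on the Jacobian, so it survives mollification. Adding $\varepsilon x$ leaves each planar curl unchanged and increases each planar divergence by $2\varepsilon$.

The smooth case thus gives $\nabla U_\varepsilon=(I-S^\varepsilon)F_\varepsilon$, where we normalize $U_\varepsilon(0)=0$. These gradients are locally bounded, uniformly for $\varepsilon\le1$. Along a sequence $\varepsilon\to0$, the functions $U_\varepsilon$ converge locally uniformly to some $U$, and $S^\varepsilon$ converges weak-$*$ in $L^\infty$ to a skew-symmetric $S$ with $\|S\|\le K$.

Since $F_\varepsilon\to F$ locally uniformly, we have $\nabla U=(I-S)F$ almost everywhere, which gives (4). The flows converge by Grönwall's inequality, so (5) also passes to the limit. The claim about $G$ follows from Lemma 1(b) with $\lambda=0$. ∎

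The constant $M$ for $G$ is bounded in terms of $\kappa$ alone. It does not depend on the clipping level or on how far apart the examples' minimizers lie. The objective $U$ need not be convex.

We also have $\nu>-L/8$ for every $\kappa$. Weight decay of strength $\lambda\ge L/16$, applied after clipping, therefore gives the update an objective at any condition number.

## 5 Clipped SGD Converges Below the Threshold

The usual analysis of SGD requires a smooth objective, and $U$ is only known to be locally Lipschitz. The bound $|\nabla U|\le M|G|$ can replace smoothness if we group the steps into blocks. We begin with a standard fact from stochastic approximation, which holds for every $\kappa$.

**Theorem 3 (Limit sets).** *With standard step sizes, almost surely the iterates are bounded, and their set of accumulation points is nonempty, compact, connected and invariant under the flow of $G$.*

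*Proof.* Let $V$ be the squared distance to the ball of radius $R$ about $x_0$. Its gradient is $2$-Lipschitz, and $\langle\nabla V,G\rangle\ge0$ by (1). Hence $V(x_k)+(c^2+s^2)\sum_{j\ge k}\eta_j^2$ is a nonnegative supermartingale, and the iterates are almost surely bounded.

The other conclusions hold for any almost surely bounded recursion with a Lipschitz mean field, standard step sizes and martingale-difference noise of bounded variance [3, Propositions 4.1 and 4.2, Theorem 5.7]. ∎

**Lemma 2.** *Let $F$ be $\ell$-Lipschitz, with $U$ and $M$ as in Theorem 2. Suppose $x_{k+1}=x_k-\eta_k(F(x_k)+\zeta_k)$ for $k_0\le k<k_1$, where the $\zeta_k$ are arbitrary vectors. Set*

$$t:=\sum_{k=k_0}^{k_1-1}\eta_k,\qquad Z:=\max_{k_0\le j<k_1}\Big|\sum_{k=k_0}^{j}\eta_k\zeta_k\Big|.$$

*If $t\le1/(10M\ell)$, then*

$$t\max_{k_0\le k<k_1}|F(x_k)|^2\le21\big(U(x_{k_0})-U(x_{k_1})\big)+106M^2Z^2/t.$$

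*Proof.* Given in the appendix. ∎

**Lemma 3.** *Fix a dataset with $n\ge3$. For Lebesgue-almost every $(b_1,\dots,b_n)\in\mathbb R^{nd}$, the clipped gradient of the losses $f_i(x)+\langle b_i,x\rangle$ has at most countably many zeros.*

*Proof.* Given in the appendix. ∎

**Theorem 4.** *Suppose $d=2$ or $\kappa<\kappa_*$, and let $M^2=1+(L-\mu)/(4\nu)$.*

*(a) If every $\eta_k\le1/(20ML)$, then for every $T$,*

$$\sum_{k<T}\eta_k\,\mathbb E|G(x_k)|^2\le21McR+10^4M^3Ls^2\sum_{k<T}\eta_k^2.$$

*(b) With standard step sizes, $G(x_k)\to0$ almost surely. If $G$ has at most countably many zeros, then $x_k$ almost surely converges to one of them.*

*Suppose instead that $d\ge3$ and $\kappa=\kappa_*$.*

*(c) With standard step sizes, almost surely*

$$\frac{\sum_{k<T}\eta_k|G(x_k)|^2}{\sum_{k<T}\eta_k}\longrightarrow0.\tag{6}$$

*Proof.* Take $U$ from Theorem 2. By (1), every trajectory of the flow approaches the closed ball of radius $R$ about $x_0$. By (5), $U$ therefore attains its global minimum in this ball. Since $|\nabla U|\le Mc$, we have $U(x_0)-\min U\le McR$.

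(a) Divide the steps into consecutive blocks, ending each block as soon as its step sizes sum to at least $1/(20ML)$. Complete the final block, if necessary, with artificial noiseless steps of size $1/(20ML)$. Every block then has

$$\frac1{20ML}\le t\le\frac1{10ML}.$$

Doob's inequality gives $\mathbb EZ^2\le4s^2\sum\eta_k^2$, with the sum taken over the actual steps in the block. Summing Lemma 2 over the blocks proves the bound, because $106\cdot20\cdot4<10^4$.

(b) Discard finitely many steps so that $\eta_k\le1/(20ML)$, and form blocks as before. The sum of $Z^2$ over all blocks has finite expectation, so it is almost surely finite. By Lemma 2, the block maxima of $|G(x_k)|^2$ are summable. Thus $G(x_k)\to0$.

The accumulation points form a connected set of zeros by Theorem 3. If this set is countable, it is a single point.

(c) Here $\nu=0$. For $\lambda>0$, apply Lemma 1(b) and Theorem 2 to $F(x)=G(x)+\lambda x$, with $\ell=L+\lambda$ and $M_\lambda^2=1+(L-\mu)/(8\lambda)$. Its objective is bounded below, because $\langle x,F(x)\rangle>0$ for $|x|>c/\lambda$.

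The iterates follow $F$ with errors $\zeta_k-\lambda x_k$. Let $B:=\sup_k|x_k|$, which is almost surely finite, and form blocks as in (b) using $M_\lambda$ and $\ell$. Along the sequence of blocks, $Z\le t\lambda B+o(1)$.

Lemma 2 and the inequality $|G(x_k)|^2\le2|F(x_k)|^2+2\lambda^2B^2$ show that the limit superior in (6) is at most $(212M_\lambda^2+2)\lambda^2B^2$. This tends to zero along any sequence $\lambda\downarrow0$. ∎

A constant step size of order $T^{-1/2}$ in part (a) gives $\frac1T\sum_{k<T}\mathbb E|G(x_k)|^2=O(T^{-1/2})$, with no error floor. Part (b) gives convergence of the iterates for almost every dataset, in the sense of Lemma 3. The limit is a zero of $G$ and may still be biased relative to the minimizer of $f$.

## 6 Clipped SGD Can Circle the Minimizer Above the Threshold

The constant $\kappa_*$ arose from an inequality about individual Jacobians, so it might appear to be an artifact of the proof. We now show that it cannot be improved. Our dataset consists of rotated and reflected copies of one quadratic, chosen close to the equality case of Lemma 1.

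Take $c=1$. Write $y=(x_1,x_2)$ and $z=x_3$ for the first three coordinates of a point $x$, and use superscripts $y$ and $z$ for the corresponding components of a field. Let $\Omega$ be the counterclockwise quarter-turn of the $y$-plane. Define

$$a:=\sqrt{2\sqrt2}\;e_1+\sqrt{4+2\sqrt2}\;e_3,\qquad A:=I+aa^\top.$$

The eigenvalues of $A$ are $1$ and $\kappa_*$. Direct calculation gives

$$\langle e_1,Ae_1\rangle=1+2\sqrt2,\qquad|Ae_1|=3+2\sqrt2,\qquad Ae_2=e_2.$$

Let $p=p_1e_1+p_3e_3$ be the unit vector that bisects $e_1$ and $Ae_1$, so that $p_1,p_3>0$, and let $P:=I-pp^\top$. By (3), the upper-left $2\times2$ block of $PA$ is $\operatorname{diag}(-1,1)$. Expansion along $e_1$ exactly cancels contraction along $e_2$.

We upset this balance and add a twist by setting

$$A_\varepsilon:=A+\varepsilon\big(e_2p^\top+pe_2^\top-e_2e_2^\top\big),\qquad\text{so that}\qquad PA_\varepsilon=PA+\varepsilon e_2(p-e_2)^\top.\tag{7}$$

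Let $\Gamma_N$ be the group of order $2N$ generated by the rotation of the $y$-plane through $2\pi/N$ and the reflection $z\mapsto-z$. For a constant $\rho>1$, the dataset is

$$f_Q(x):=\tfrac12\langle Q^\top x,A_\varepsilon Q^\top x\rangle+\rho\langle Qp,x\rangle,\qquad Q\in\Gamma_N.\tag{8}$$

Up to additive constants, these are the least-squares losses for estimating a common mean from $2N$ measurements with known covariances.

**Lemma 4.** *There is a $\rho>1$ with the following property. For every sufficiently small $\varepsilon>0$, and every $N$ sufficiently large given $\varepsilon$, there are a closed disk $\mathcal D$ about the origin in the $y$-plane, an open ball $\mathcal B$ about the origin in $\mathbb R^d$, and $\omega>0$ such that:*

1. *every compact invariant set of the flow of $G$ lies in $\mathcal D$;*
2. *$\langle\Omega y,G^y(x)\rangle\ge\omega|y|^2$ on $\mathcal D$;*
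3. *$\langle y,G^y(x)\rangle\le0$ on $\mathcal B$.*

*Proof.* Given in the appendix. ∎

**Theorem 5.** *Let $d\ge3$, $L/\mu>\kappa_*$ and $c>0$. There is a dataset of quadratic losses for which the minimizer of $f$ is the only zero of $G$, and the following holds. For every initial point, batch size, noise level $\sigma\ge0$ and standard step sizes, almost surely*

$$\liminf_{k\to\infty}|G(x_k)|>0,$$

*and the iterates wind around the minimizer infinitely many times. Moreover, no continuous function strictly decreases along every nonconstant trajectory of the flow of $G$.*

*Proof.* Use (8), with $N\ge3$ as in Lemma 4 and $\varepsilon$ small enough that $A_\varepsilon$ has condition number below $L/\mu$. Replacing each $f_Q(x)$ by $(c^2/\beta)f_Q(\beta x/c)$ multiplies the Hessians by $\beta$, and the clipped gradient at level $c$ becomes $cG(\beta x/c)$. A suitable $\beta$ places the spectra in $[\mu,L]$. This only rescales the iterates, step sizes and noise, so it suffices to treat (8) itself.

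By symmetry, $\nabla f(0)=G(0)=0$. Any zero of $G$ is a compact invariant set, so properties 1 and 2 show that there is no other zero.

Let $\Lambda$ be the set of accumulation points of the iterates. Theorem 3 and property 1 give $\Lambda\subseteq\mathcal D$ almost surely. Near the origin, the sampling noise in $y$ is nondegenerate, and by property 3 the drift does not reduce $|y|$. We show in the appendix that these facts imply $0\notin\Lambda$ almost surely. Since $\Lambda$ is compact and contains no zero, $\liminf_k|G(x_k)|>0$.

We have $\sum_k\eta_k^2(1+|\zeta_k|^2)<\infty$ almost surely. The steps therefore tend to zero, and for large $k$ the polar angle of $y_k$ has a lift $\vartheta_k$ with

$$\vartheta_{k+1}-\vartheta_k=-\eta_k\frac{\langle\Omega y_k,G^y(x_k)+\zeta_k^y\rangle}{|y_k|^2}+O\big(\eta_k^2(1+|\zeta_k|^2)\big).$$

The remainders are summable. The noise terms also have a convergent sum. Indeed, for each rational $r>0$, replacing the denominator by $\max\{|y_k|^2,r\}$ gives an $L^2$-bounded martingale, and for small $r$ this changes only finitely many terms. By property 2 and continuity, the drift term is eventually at most $-\omega\eta_k/2$. Hence $\vartheta_k\to-\infty$.

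Finally, any continuous function attains its minimum over $\Lambda$ at some point. The trajectory through that point is nonconstant and stays in $\Lambda$, so the function cannot strictly decrease along it. ∎

Theorems 4 and 5 give an exact criterion: **with standard step sizes, (6) holds for every dataset if and only if $d=2$ or $\kappa\le5+4\sqrt2$.** In the counterexample, the unique fixed point has no bias at all, so an analysis of fixed points alone would not detect the failure.

## 7 Literature Review

### 7.1 Clipping

The closest work is that of Song et al. [15], described in the introduction. Their objective for generalized linear models has the clipped update as its exact gradient. Theorem 2 supplies an objective in a setting where no such exact representation need exist.

Chen, Wu and Hong [6] bound the effect of clipping in terms of how far the gradient noise is from being symmetric. Koloskova, Hendrikx and Stich [9] show that clipped SGD reduces $|\nabla f|$ to order $\min\{\varsigma,\varsigma^2/c\}$, where $\varsigma^2$ bounds the gradient variance, and that this floor is unavoidable because the fixed point can be biased. Neither result determines whether the iterates settle in general. Error feedback removes the bias by changing the algorithm [8], whereas our results concern the unmodified update.

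### 7.2 Other Non-Gradient Updates

Nota and Thomas [11] use a split of the form (2), for a weighted sum of value-function gradients, to show that a common policy gradient update is not a gradient. Charles and Rush [5] give circular dynamics for federated averaging with nonconvex client losses. Bock and Weiß [4] find cycles of period two for Adam with a constant step size. The rotation in Theorem 5 occurs with strongly convex losses and persists as the step size vanishes.

### 7.3 Area-Contracting Flows

The idea that contraction of areas prevents cycles goes back to Bendixson's planar criterion. Smith [14] and Li and Muldowney [10] proved convergence to equilibria for continuously differentiable, area-contracting systems in higher dimensions. Their arguments use Pugh's closing lemma and are qualitative. Theorem 2 covers Lipschitz fields, as clipping requires, and gives the uniform bound (4) needed for rates under noise.

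The computation in Theorem 2 is Cartan's homotopy formula applied along the flow. Representing a field through a potential and a skew-symmetric correction also appears in the work of Ao [2]. The bound on $|Au|-\langle u,Au\rangle$ used in Lemma 1 is a classical inequality of Shisha–Mond type [13]. Our argument for escape from the origin follows the two-stage method of Pemantle [12].

## 8 Conclusions

For smooth, strongly convex losses, clipped SGD descends an objective when $\kappa<5+4\sqrt2$ (Section 4), and it then approaches its fixed points at the usual rate for SGD (Section 5). For any larger condition number, in three or more dimensions, it can rotate forever around an unbiased fixed point (Section 6).

Two narrower questions remain. At $\kappa=5+4\sqrt2$ exactly, we prove the averaged convergence (6) but do not construct an objective for $G$. For datasets with uncountably many fixed points, we prove convergence to the set of fixed points but not to a single point.

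## Appendix

### Proof of Lemma 1

(a) Every plane contains a unit vector $v$ orthogonal to $p$. Complete it to an orthonormal basis $u,v$ of the plane. Then

$$\langle v,Jv\rangle=\langle v,Av\rangle,\qquad \operatorname{curl}J=-\langle u,p\rangle\langle p,Av\rangle=-\langle u,p\rangle\langle p,(A-\mu I)v\rangle.$$

It follows that

$$(\operatorname{curl}J)^2\le|(A-\mu I)v|^2\le(L-\mu)\big(\langle v,Jv\rangle-\mu\big).$$

It remains to show that $\langle u,Ju\rangle\ge\nu-\mu$. If $d=2$, then $u=\pm p$ and both sides are zero.

For $d\ge3$, write $J=\frac12A+\frac12(I-2pp^\top)A$ and set $r:=|Au|$. Since $I-2pp^\top$ is an isometry,

$$\langle u,Ju\rangle\ge\tfrac12\big(\langle u,Au\rangle-r\big).$$

Equality holds when $p$ bisects $u$ and $Au$, which is (3). From $(A-\mu I)(LI-A)\succeq0$ we obtain $\langle u,Au\rangle\ge(r^2+\mu L)/(L+\mu)$. Therefore

$$\langle u,Ju\rangle\ge\frac{(r-\mu)(r-L)}{2(L+\mu)}\ge-\frac{(L-\mu)^2}{8(L+\mu)}=\nu-\mu.$$

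(b) By part (a) and the inequality of arithmetic and geometric means,

$$|\operatorname{curl}J|\le2K\sqrt{(\nu+2\lambda)(\operatorname{div}J-\nu)}\le K(\operatorname{div}J+2\lambda).$$

For $0<w\le1$, this implies $|\operatorname{curl}(wJ+\lambda I)|\le K\operatorname{div}(wJ+\lambda I)$. The same inequality holds for $A_i+\lambda I$, which has zero curl and positive divergence. Averaging over the examples and using (2) completes the proof. ∎

### Proof of Lemma 2

We first bound the effect of one perturbed step. Fix $x$, let $g:=F(x)$, and let $h=-tg+e$ for an arbitrary vector $e$. By (4), at almost every point $x'$,

$$\begin{aligned}\langle\nabla U(x'),h\rangle&\le-t|F(x')|^2+M|F(x')|\,|h+tF(x')|\\&\le-\frac t2|F(x')|^2+\frac{M^2}{2t}|h+tF(x')|^2.\end{aligned}$$

By Fubini's theorem, this inequality can be integrated along almost every translate of the segment from $x$ to $x+h$. Both $U$ and the last expression are continuous, so the integrated inequality also holds for the segment itself.

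On that segment, $|F(x')-g|\le\ell|h|$. Consequently,

$$|F(x')|^2\ge\tfrac12|g|^2-\ell^2|h|^2,\qquad|h+tF(x')|^2\le2|e|^2+2t^2\ell^2|h|^2.$$

Using $M\ell t\le1/10$ and $|h|^2\le2t^2|g|^2+2|e|^2$, we obtain

$$\begin{aligned}U(x+h)-U(x)&\le-\frac t4|g|^2+\frac{M^2|e|^2}{t}+\frac32M^2t\ell^2|h|^2\\&\le-\frac t5|g|^2+\frac{2M^2|e|^2}{t}.\end{aligned}\tag{9}$$

Now take $x=x_{k_0}$ and $h=x_{k_1}-x_{k_0}$, and let $\Delta:=\max_{k_0\le k\le k_1}|x_k-x|$. The recursion gives $\Delta\le t(|g|+\ell\Delta)+Z$. Hence

$$t\ell\Delta\le\frac{t|g|+Z}{9M},\qquad|e|\le t\ell\Delta+Z\le\frac{t|g|}{9M}+\frac{10}9Z.$$

Substituting into (9), and using $\frac15-\frac4{81}>\frac17$, gives

$$U(x_{k_1})-U(x_{k_0})\le-\frac t7|g|^2+\frac{5M^2Z^2}{t}.$$

Throughout the block, $|F(x_k)|\le|g|+\ell\Delta\le(10|g|+Z/t)/9$. Thus $t|F(x_k)|^2\le3t|g|^2+Z^2/t$. Combining this with the preceding display proves the lemma. ∎

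### Proof of Lemma 3

Let $\mathcal M:=\{(g_1,\dots,g_n):\sum_i\operatorname{clip}(g_i)=0\}$. We cover $\mathcal M$ by three kinds of sets.

- Where $|g_j|\le c$ for some $j$, we have $g_j=-\sum_{i\ne j}\operatorname{clip}(g_i)$. These points lie on a Lipschitz graph over $\mathbb R^{(n-1)d}$.
- Where every $|g_i|>c$ and the $g_i$ do not all lie on one line through the origin, the derivative of $\sum_i\operatorname{clip}(g_i)$ has range $\sum_ig_i^\perp=\mathbb R^d$. These points form a smooth manifold of dimension $(n-1)d$.
- Tuples that lie on one line through the origin are a smooth image of $\mathbb S^{d-1}\times\mathbb R^n$. This manifold has dimension $n+d-1\le(n-1)d$, since $n\ge3$ and $d\ge2$.

Thus $\mathbb R^d\times\mathcal M$ is covered by countably many Lipschitz images of cubes in $\mathbb R^{nd}$.

Consider the Lipschitz map $\Psi(x,g):=(g_i-\nabla f_i(x))_{i\le n}$ on $\mathbb R^d\times\mathcal M$. By the area formula [7], a Lipschitz map from a cube in $\mathbb R^{nd}$ to $\mathbb R^{nd}$ has a finite fiber over almost every point. Hence $\Psi^{-1}(b)$ is countable for almost every $b$. Its projection onto $x$ is the zero set of the clipped gradient of the perturbed losses. ∎

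### Proof of Lemma 4

We repeatedly use one observation. If $\Lambda$ is compact and invariant and $V$ is continuously differentiable, then

$$\langle\nabla V,G\rangle=0\quad\text{at every maximizer of }V\text{ on }\Lambda,\tag{10}$$

because the trajectory through a maximizer stays in $\Lambda$ in both directions of time.

For $j>3$, the $j$th component of $G$ is $(\frac1n\sum_iw_i)x_j$. Applying (10) to $\sum_{j>3}x_j^2$ shows that every compact invariant set lies in $\mathbb R^3$. For small $\varepsilon$ we have $A_\varepsilon\succeq I/2$, so $\langle x,G(x)\rangle>0$ when $|x|>2\rho$. Every compact invariant set therefore lies in the ball of radius $2\rho$ in $\mathbb R^3$. We work in $\mathbb R^3$ until the final paragraph.

Let $F_\varepsilon(x):=\operatorname{clip}(A_\varepsilon x+\rho p)$, so that $G$ is the average of $QF_\varepsilon(Q^\top x)$ over $Q\in\Gamma_N$. Let $H_\varepsilon$ be the corresponding average over *all* rotations of the $y$-plane, with and without the reflection of $z$.

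**Step 1: $\langle y,H_0^y(y,z)\rangle>0$ whenever $y\ne0$.** Restrict $F_0$ to any plane of constant $z$. The points where $|Ax+\rho p|=1$ form a null subset of this plane. At unclipped points, the planar divergence is $A_{11}+A_{22}>0$.

At a clipped point with gradient direction $q$, the Jacobian is a positive multiple of $(I-qq^\top)A$. The curl of this matrix on $e_1,e_2$ is $a_1q_2\langle a,q\rangle$, which vanishes only on two lines in the plane. Lemma 1(a), applied with eigenvalue bounds $1$ and $\kappa_*$ and hence $\nu=0$, shows that the planar divergence is positive wherever the curl is nonzero.

Thus the planar divergence is positive almost everywhere. The quantity $\langle y,H_0^y(y,z)\rangle$ is $1/(2\pi)$ times the outward flux of $F_0^y$ through the circle of radius $|y|$, averaged over the heights $z$ and $-z$. It is positive by the divergence theorem.

**Step 2: $zH_0^z(0,z)>0$ for $z\ne0$, and $\partial_zH_0^z(0)>0$.** In the $(e_1,e_3)$-plane, let $\psi$ and $\chi$ be the polar angles of $p$ and $Ae_3$. The restriction of $A$ to this plane has positive entries and positive determinant, so $0<\psi<\chi<\pi/2$. Fix $\rho>1/\sin(\chi-\psi)$. The whole line $\rho p+zAe_3$ then lies outside the closed unit ball, and $F_0^z(0,z)$ is the sine of the polar angle of this vector.

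For $z>0$, that angle lies in $(\psi,\chi)$, so its sine exceeds $\sin\psi$. For $z<0$, it lies in $(\chi-\pi,\psi)$, so its sine is less than $\sin\psi$. The first claim follows from

$$H_0^z(0,z)=\tfrac12\big(F_0^z(0,z)-F_0^z(0,-z)\big).$$

The derivative at zero is $\rho^{-1}|Ae_3|\cos\psi\,\sin(\chi-\psi)>0$.

**Step 3: the perturbation creates rotation.** The field $H_0$ commutes with rotations of the $y$-plane and with the reflection $x_2\mapsto-x_2$. Hence $\langle\Omega y,H_0^y\rangle=0$ everywhere.

Near $(x,\varepsilon)=(0,0)$, every example is clipped, so $H_\varepsilon(x)$ is jointly smooth. Averaging a $2\times2$ matrix $X$ under conjugation by rotations gives $\frac12(X_{11}+X_{22})I+\frac12(X_{21}-X_{12})\Omega$. Since $DF_\varepsilon(0)=PA_\varepsilon/\rho$, equation (7) yields

$$D_yH_\varepsilon^y(0)=\frac{\varepsilon}{2\rho}(-I+p_1\Omega).\tag{11}$$

By symmetry, $H_\varepsilon^y(0,z)=0$. Therefore

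$$H_\varepsilon^y(y,z)-H_0^y(y,z)=\int_0^\varepsilon\!\!\int_0^1\partial_\tau D_yH_\tau^y(ry,z)\,y\;dr\,d\tau.$$

By (11), Step 2 and continuity, there is a $\delta\in(0,\rho)$ such that, for all sufficiently small $\varepsilon>0$, every example is strictly clipped on the cylinder $\mathcal C:=\{|y|\le\delta,\ |z|\le\delta\}$, and

$$\langle\Omega y,H_\varepsilon^y\rangle\ge\frac{\varepsilon p_1}{4\rho}|y|^2,\qquad\partial_zH_\varepsilon^z>0\qquad\text{on }\mathcal C.\tag{12}$$

**Step 4: passing to a finite dataset.** By Steps 1 and 2 and compactness, there is a $\delta'\in(0,\delta)$ such that $H=H_0$ satisfies

$$\begin{aligned}zH^z&>0&&\text{on }\{|y|\le\delta',\ \delta\le|z|\le2\rho\},\\ \langle y,H^y\rangle&>0&&\text{on }\{\delta'\le|y|\le2\rho,\ |z|\le2\rho\}.\end{aligned}\tag{13}$$

These are strict inequalities on compact sets, so they also hold for $H_\varepsilon$ when $\varepsilon$ is small. Fix any such $\varepsilon>0$ for which (12) holds.

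The field $G$ is a Riemann sum for $H_\varepsilon$. As $N\to\infty$, it converges uniformly on compact sets, and its Jacobian converges uniformly on $\mathcal C$. Both $G^y$ and $H_\varepsilon^y$ vanish at $y=0$, so $|G^y-H_\varepsilon^y|\le o(1)|y|$ on $\mathcal C$.

For large $N$, therefore, $G$ satisfies (13), and on $\mathcal C$ it satisfies $\partial_zG^z>0$ and $\langle\Omega y,G^y\rangle\ge\omega|y|^2$, where $\omega:=\varepsilon p_1/(8\rho)$. This proves property 2 for $\mathcal D:=\{|y|\le\delta',\ z=0\}$. Reflection symmetry gives $G^z(y,0)=0$, so $zG^z>0$ on $\mathcal C$ whenever $z\ne0$.

Let $\Lambda$ be compact and invariant. Applying (10) to $|y|^2$ and using (13) shows that $|y|<\delta'$ on $\Lambda$. Applying (10) to $z^2$ then shows that $z=0$ on $\Lambda$. This proves property 1.

Finally, (11) shows that the symmetric part of $D_yG^y(0)$ is negative definite for large $N$. It remains so on a ball $\mathcal B$ about the origin of $\mathbb R^d$. Since $G^y$ vanishes whenever $y=0$, integration in $y$ gives property 3. ∎

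### Details for the Proof of Theorem 5

We prove that $0\notin\Lambda$ almost surely. At the origin, the $y$-components of the clipped gradients have mean zero and length $p_1>0$. After shrinking $\mathcal B$, there are therefore constants $v,C>0$ such that

$$\mathbb E[|\zeta_k^y|^2\mid\mathcal F_k]\ge v\ \text{ when }x_k\in\mathcal B,\qquad\mathbb E[|\zeta_k|^4\mid\mathcal F_k]\le C^2\ \text{ always}.$$

Consider only indices large enough that $\eta_k\operatorname{Lip}(G)\le1$, and put $\bar y_k:=y_k-\eta_kG^y(x_k)$. Property 3 and the bound $|G^y(x)|\le\operatorname{Lip}(G)|y|$ give $|y_k|\le|\bar y_k|\le2|y_k|$ when $x_k\in\mathcal B$.

Let $u_k$ be the unit vector along $\bar y_k$, or a fixed unit vector if $\bar y_k=0$. Then

$$|y_{k+1}|\ge|y_k|-\eta_k\langle u_k,\zeta_k^y\rangle\qquad\text{when }x_k\in\mathcal B.\tag{14}$$

The series $\sum_k\eta_k\langle u_k,\zeta_k^y\rangle$ is an $L^2$-bounded martingale, so it converges almost surely.

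**The iterates do not converge to the origin.** Let $E_j$ be the event that $x_k\in\mathcal B$ for all $k\ge j$ and $x_k\to0$. Condition on $\mathcal F_j$, and set $r^2:=\sum_{k\ge j}\eta_k^2$ and $\gamma:=\sqrt v/4$. Let $\tau$ be the first $k\ge j$ with $|y_k|\ge\gamma r$ or $x_k\notin\mathcal B$, and let $q$ be the conditional probability that $\tau<\infty$.

If $\tau=j$, then $q=1$. Otherwise, each step before $\tau$ increases the conditional expectation of $|y_k|^2$ by at least $v\eta_k^2$. On the other hand,

$$|y_{k\wedge\tau}|\le2\gamma r+\mathbf 1_{\{\tau<\infty\}}\sup_{i\ge j}\eta_i|\zeta_i|,$$

and the supremum has fourth moment at most $C^2\sum_{i\ge j}\eta_i^4\le C^2r^4$. Applying the Cauchy–Schwarz inequality and letting $k\to\infty$ gives

$$v(1-q)r^2\le8\gamma^2r^2+2Cr^2\sqrt q.$$

Since $8\gamma^2=v/2$, it follows that $q\ge q_0$ for a constant $q_0>0$ that depends only on $v$ and $C$.

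On $E_j\cap\{\tau<\infty\}$ we have $|y_\tau|\ge\gamma r$, so (14) forces

$$W:=\sum_{k\ge\tau}\eta_k\langle u_k,\zeta_k^y\rangle\ge\gamma r.$$

Given $\mathcal F_\tau$, the variable $W$ has mean zero and variance at most $Cr^2$. Cantelli's inequality bounds the conditional probability of this event by $C/(C+\gamma^2)$. Thus

$$\Pr(E_j\mid\mathcal F_j)\le1-\frac{q_0\gamma^2}{C+\gamma^2}.$$

The events $E_j$ increase with $j$, so the same bound holds for $\Pr(E_j\mid\mathcal F_k)$ whenever $k\ge j$. Lévy's zero–one law gives $\Pr(E_j)=0$. Taking a union over $j$ shows that $\Pr(x_k\to0)=0$.

**The origin is not an accumulation point.** Since $\Lambda\subseteq\mathcal D$, all coordinates other than $y$ tend to zero. Hence $\limsup_k|y_k|>0$ almost surely. Choose $h>0$ smaller than this limit superior and smaller than half the radius of $\mathcal B$.

Suppose that $\liminf_k|y_k|=0$. Since the steps tend to zero, there are arbitrarily large indices $j<k$ with

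$$|y_{j-1}|>h,\qquad|y_i|\le h\ \text{ for }j\le i\le k,\qquad|y_k|<h/2.$$

For large $j$, the points $x_j,\dots,x_k$ lie in $\mathcal B$, and $|y_j|\ge h-o(1)$. Summing (14) and using the convergence of the martingale gives $|y_k|\ge h-o(1)$, a contradiction. Therefore $0\notin\Lambda$ almost surely. ∎

## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.

[2] P. Ao. Potential in stochastic differential equations: novel construction. *Journal of Physics A*, 37, 2004.

[3] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[4] S. Bock and M. G. Weiß. Non-convergence and limit cycles in the Adam optimizer. arXiv:2210.02070.

[5] Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. *ALT*, 2022.

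[6] X. Chen, Z. S. Wu and M. Hong. Understanding gradient clipping in private SGD: a geometric perspective. *NeurIPS*, 2020.

[7] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[8] S. Khirirat, E. Gorbunov, S. Horváth, R. Islamov, F. Karray and P. Richtárik. Clip21: error feedback for gradient clipping. arXiv:2305.18929.

[9] A. Koloskova, H. Hendrikx and S. U. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. *ICML*, 2023.

[10] M. Y. Li and J. S. Muldowney. On R. A. Smith's autonomous convergence theorem. *Rocky Mountain Journal of Mathematics*, 25, 1995.

[11] C. Nota and P. S. Thomas. Is the policy gradient a gradient? *AAMAS*, 2020.

[12] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 1990.

[13] O. Shisha and B. Mond. Bounds on differences of means. In *Inequalities*, Academic Press, 1967.

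[14] R. A. Smith. Some applications of Hausdorff dimension inequalities for ordinary differential equations. *Proceedings of the Royal Society of Edinburgh A*, 104, 1986.

[15] S. Song, T. Steinke, O. Thakkar and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.
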